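# Transfer learning in networks of covariate-adaptive randomized trials: the effective number of replications

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prognostic score learned from external trials, and then used for linear adjustment in a target trial, gives asymptotically valid inference in that trial with no loss of efficiency. When trials serve as each other's sources, however, their results need not be independent. We determine the worst-case loss of joint evidence over all learning algorithms, for every pattern of borrowing. Our setting is a fixed number of large two-arm trials under covariate-adaptive randomization, with fourth-moment and nondegeneracy conditions. The limiting probability that all null trials are significant at one-sided level $\alpha$ is at most $\alpha^\kappa$, where $\kappa$ is the index coding rate of the borrowing network, and no larger exponent is valid. Given a bound on the variance reduction in each trial, we obtain the exact worst-case joint tail exponents and pooled variances. The guarantee of no efficiency loss survives all fixed-weight pooling if and only if no three trials all borrow from one another. These worst cases are approached by selecting a logistic score from a suitably constructed finite list by external validation.

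*Key words and phrases:* covariate-adaptive randomization, index coding, meta-analysis, projection method, replication, transfer learning.

## 1. Introduction

Covariate adjustment under covariate-adaptive randomization (CAR) can improve on the stratified difference in means (Bugni et al., 2019) even when the working model is wrong (Bannick et al., 2025). External data are a natural place to learn that model (Schuler et al., 2022). Gu, Liu and Ma (in press) fit a high-dimensional generalized linear model to a source trial, correct it in the target trial, and project the outcomes onto the fitted means. Under sparsity and similarity conditions, they prove asymptotic normality and a guaranteed efficiency gain. They identify nonparametric transfer and validation-based selection as lacking theory.

These guarantees concern one target. Decisions usually rest on several trials, through a meta-analysis or the requirement that two pivotal trials both succeed (Held, 2024). The most comparable source for one trial is often another trial of the same programme, so a trial may be both source and target. This can destroy independence while leaving every single analysis valid. The test statistic of each of two trials can be asymptotically independent of all the data of the other, while the two statistics are nearly equal. How much independent evidence does such a programme contain?

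The closest earlier work concerns cross-validation. Blum et al. (1999) treat the case in which every fold uses all the others and the case in which observations are used in order. A recent preprint studies worst-case errors of the usual standard error (arXiv:2612.42377). Bayle et al. (2020) and Fava (2026) obtain normal limits under stability conditions. Vovk and Wang (2021) combine evidence under arbitrary or sequential dependence. The inequalities of Finner (1992) and Janson (2004) use a graph, but not the fact that each statistic is valid given the other studies. To our knowledge, no sharp answer was available for a general pattern of borrowing.

**Main contributions:** We consider $M$ two-arm trials. Each learns scores from some of the others, by any algorithm, and then applies the projection step. Under Assumptions 1–3 below, and in the large-sample limit, we prove the following.

1. **An exact count of replications.** In the worst case, the network is worth $\kappa$ independent trials as the significance level tends to zero, where $\kappa$ is its index coding rate. The bound $\alpha^\kappa$ holds at every level (Theorem 1 and Corollary 1).

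2. **The price of a given efficiency gain.** If borrowing removes at most a fraction $\rho$ of each variance, we find the worst-case large-deviation rate function of the vector of test statistics (Theorem 2). This also identifies an optimal network when every trial must have at least $s$ sources (Corollary 2).

3. **The efficiency guarantee after pooling.** Worst-case variances depend only on the groups of trials that borrow mutually (Theorem 3). For three such trials, projection can make the pooled estimator less efficient than no adjustment (Corollary 3).

4. **Sharpness for a familiar algorithm.** The worst cases are approached by external validation of finitely many specially constructed logistic scores. The covariates are bounded, the dimension is fixed, and all trials share one logistic outcome model (Proposition 2).

## 2. Framework

Let $D_1,\dots,D_M$ be the data of independent trials, with $M$ fixed and sample sizes $n_j\to\infty$. A *network* $\mathcal G$ assigns to trial $j$ a set of sources $N(j)\subset\{1,\dots,M\}\setminus\{j\}$. We view it as a directed graph.

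We describe one trial and omit its index where possible. Patients have i.i.d. potential outcomes, strata and covariates $\{Y_i(0),Y_i(1),B_i,X_i\}$. Their law, including the dimension of $X$, may vary with the trial and the sample size. The assignment is $A_i\in\{0,1\}$, the observed outcome is $Y_i(A_i)$, and the treatment effect is $\tau=E\{Y(1)-Y(0)\}$. Below, $L$ is a finite constant that does not depend on the sample sizes.

**Assumption 1.** *The number of strata and the probabilities $\Pr(B=k)>0$ are fixed, and $E\{Y(a)^4\}\le L$ for $a=0,1$.*

**Assumption 2.** *Given all stratum labels, the assignments are independent of the potential outcomes and covariates. The treated fraction in stratum $k$ tends in probability to a known constant $\pi_{[k]}\in(0,1)$.*

A learning algorithm turns $(D_l)_{l\in N(j)}$ into a vector of scores $\Psi(X,B)$, such as the two fitted mean functions. Let $\mathcal S_{[k]}$ be the span of these scores and the constant function in stratum $k$. Let $\hat m_a(\cdot,k)\in\mathcal S_{[k]}$ be the least squares fit in arm $a$ and stratum $k$. The projected estimator is
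$$
\hat\tau=\frac1n\sum_{i=1}^n\{\hat m_1(X_i,B_i)-\hat m_0(X_i,B_i)\}.
$$
This is the projection step of Gu, Liu and Ma (in press), applied to scores learned from the sources alone. Constant scores give the benchmark $\hat\tau_{\rm ben}$, the stratified difference in means.

Hold the scores fixed. Let $m_a(\cdot,k)$ be the population projection of $Y(a)$ onto $\mathcal S_{[k]}$, put $e(a)=Y(a)-m_a$, and define
$$
\phi=m_1-m_0-\tau+\frac{A\,e(1)}{\pi_{[B]}}-\frac{(1-A)\,e(0)}{1-\pi_{[B]}} .
$$
Let $V=E\phi^2$, with $A$ drawn as Bernoulli$(\pi_{[B]})$. Let $\hat V$ be the sample mean of the squared plug-in values of $\phi$. Define $\phi_{\rm ben}$ and $V_{\rm ben}$ in the same way from constant scores.

**Assumption 3.** *The scores of trial $j$ are measurable functions of $(D_l)_{l\in N(j)}$ and have at most $L$ components. Almost surely, $V\ge 1/L$ and*
$$
E(f^4\mid B=k)\le L\{E(f^2\mid B=k)\}^2<\infty\quad\text{for all }k\text{ and }f\in\mathcal S_{[k]}.
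$$

No sparsity, similarity, stability or convergence of the scores is required. The test statistic and the *gain* of trial $j$ are
$$
T_j=(n_j/\hat V_j)^{1/2}(\hat\tau_j-\tau_j),\qquad R_j^2=1-V_j/V_{j,\rm ben}.
$$
The gain is consistently estimated from the two standard errors.

For $\rho\in(0,1]$, let $\mathcal T(\mathcal G,\rho)$ be the set of subsequential limit laws of $T=(T_1,\dots,T_M)^\top$. The set ranges over all sequences of trials and algorithms that satisfy Assumptions 1–3 for some $L$ and have $\max_jR_j^2\le\rho+o_p(1)$. Taking $\rho=1$ leaves the gains unrestricted.

## 3. A single trial inside the network

For independent random elements $U_1,\dots,U_M$, write $U_{-j}$ for all but the $j$th. A variable or event indexed by $j$ is *local* if it is determined by $U_j$ and $U_{N(j)}$.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $\max_jR_j^2\le\rho+o_p(1)$. Then $R_j^2\ge0$. After enlarging each $D_j$ to $U_j$ by independent randomness, we have $T_j=T_j^*+o_p(1)$, where*
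$$
T_j^*=c_jZ_j+(1-c_j^2)^{1/2}H_j,\qquad c_j=\{1-\min(R_j^2,\rho)\}^{1/2}.
$$
*Here $Z_j$ is a standard normal function of $U_j$, and $H_j$ is local and standard normal given $(Z_j,U_{-j})$.*

Each trial is thus asymptotically valid even conditionally on all the others, and it loses no efficiency. The variables $Z_j$ approximate the benchmark statistics and are independent. The variables $H_j$ need not be.

**Remark 1.** If each $\phi$ converges in mean square, in probability, to a nonrandom function, then $T_j$ is asymptotically a function of $D_j$ alone. The trials are then asymptotically independent. Our results therefore do not conflict with theorems that assume or establish such convergence.

## 4. Transfer learning in a network

### 4.1 Context and algorithm

We use index coding (Birk and Kol, 1998; Bar-Yossef et al., 2011; Arbabjolfaei and Kim, 2018). A sender holds messages $x_j\in\mathbb Z_{q_j}$. Receiver $j$ knows $x_{N(j)}$ and wants $x_j$. An *index code* is a function of $x$ whose value lets every receiver recover its message. Let $\chi(q)$ be the least number of values taken by such a function. For $r\in[0,\infty)^M$, define
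$$
\kappa(r)=\lim_{t\to\infty}\frac1t\log\chi\big(\lceil e^{tr_1}\rceil,\dots,\lceil e^{tr_M}\rceil\big),\qquad \mathcal C=\{r\ge0:\kappa(r)\le1\}.
$$
The limit exists because $\chi$ is monotone and submultiplicative. The function $\kappa(\cdot)$ is monotone, positively homogeneous and convex, and $\max_jr_j\le\kappa(r)\le\sum_jr_j$. We call $\mathcal C$ the *capacity region* and $\kappa=\kappa(1_M)$ the *index coding rate*, where $1_M$ is the vector of ones.

Our lower bounds use a single algorithm, *external validation*. Trial $j$ has a fixed finite list of candidates, each consisting of one logistic score per arm. It selects the candidate with the largest Bernoulli likelihood on its sources.

Let $\mathcal T_{\rm val}(\mathcal G,\rho)\subset\mathcal T(\mathcal G,\rho)$ contain the limit laws produced by this algorithm under these restrictions:

- Allocation is 1:1 and the covariates are bounded.
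- The populations do not change with the sample size.
- The outcome $Y(0)=Y(1)$ is binary and follows the same logistic model in every trial.

**Proposition 2.** *Let $Z_j\sim{\rm N}(0,1)$ and $W_j\sim{\rm N}(0,{\rm Id}_d)$ all be independent. Let $u_j$ be a unit vector that is an almost everywhere continuous function of $(W_l/\|W_l\|)_{l\in N(j)}$. The joint law of*
$$
\sqrt{1-\rho}\,Z_j+\sqrt\rho\,u_j^\top W_j,\qquad j=1,\dots,M,
$$
*lies in the weak closure of $\mathcal T_{\rm val}(\mathcal G,\rho)$. If $\rho<1$, the approximating trials can all have gain exactly $\rho$.*

### 4.2 Theoretical results

The first result applies to any studies that use each other's data to choose their analyses, provided that each analysis is conditionally valid.

**Theorem 1.** *Let $U_1,\dots,U_M$ be independent.*

*(1) If $r\ge0$ and the local events $E_j$ satisfy $\Pr(E_j\mid U_{-j})\le e^{-r_j}$, then $\Pr(\bigcap_jE_j)\le e^{-\kappa(r)}$.*

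*(2) Let $y\in(0,\infty)^M$. The inequality $E\prod_jF_j^{y_j}\le1$ holds for all choices of the $U_j$ and all local $F_j\ge0$ with $E(F_j\mid U_{-j})\le1$ if and only if $y^\top x\le1$ for all $x\in\mathcal C$.*

For $\lambda,t\in\mathbb R^M$, define
$$
\sigma^2(\lambda)=(1-\rho)\|\lambda\|^2+\rho\max_{x\in\mathcal C}\Big(\sum_j|\lambda_j|\sqrt{x_j}\Big)^2,
$$
$$
I(t)=\min\big\{\|g\|^2+\kappa(h_1^2,\dots,h_M^2):\ \sqrt{1-\rho}\,g+\sqrt\rho\,h=t\big\}.
$$
Without borrowing, both are the squared Euclidean norm.

**Theorem 2.** *Fix a network $\mathcal G$ and $\rho\in(0,1]$.*

*(1) Every law in $\mathcal T(\mathcal G,\rho)$ satisfies $E\exp(\lambda^\top T)\le\exp\{\sigma^2(\lambda)/2\}$ for all $\lambda\in\mathbb R^M$.*

*(2) If a nonempty Borel set $\Omega\subset\mathbb R^M$ is contained in the closure of its interior, then*
$$
\lim_{z\to\infty}\frac{2}{z^2}\log\sup_{\mathcal T(\mathcal G,\rho)}\Pr(T\in z\Omega)=-\inf_{t\in\Omega}I(t).
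$$
*The same holds with $\mathcal T_{\rm val}$ in place of $\mathcal T$.*

The least favorable design may depend on $z$. For a weighted meta-analysis with $w\ne0$, part (1) gives $\Pr(w^\top T>z)\le\exp[-z^2/\{2\sigma^2(w)\}]$ for every $z>0$. Part (2) shows that $\sigma^2(w)$ cannot be reduced.

We call $M_\rho=I(1_M)$ the *effective number of replications*. Let $z_\alpha$ be the upper $\alpha$ quantile of ${\rm N}(0,1)$.

**Corollary 1.** *For every network and every $\rho\in(0,1]$, the following hold.*

*(1) As $\alpha\to0$, $\ \sup_{\mathcal T(\mathcal G,\rho)}\Pr(\min_jT_j>z_\alpha)=\alpha^{M_\rho+o(1)}$.*

*(2) We have $M_1=\kappa$. Every law in $\mathcal T(\mathcal G,1)$ satisfies $\Pr(\min_jT_j>z_\alpha)\le\alpha^\kappa$ for all $\alpha\in(0,1)$.*

*(3) We have $M_\rho\le\{(1-\rho)/M+\rho/\kappa\}^{-1}$, with equality if $\mathcal G$ is vertex-transitive.*

*(4) All laws in $\mathcal T(\mathcal G,\rho)$ have independent coordinates if and only if $\mathcal G$ has no directed cycle.*

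Thus the largest one-sided $p$-value, raised to the power $\kappa$, is an asymptotically valid $p$-value for the global null. No larger power is valid for all algorithms.

**Corollary 2.** *Let $1\le s<M$. Among networks in which every trial has at least $s$ sources, the largest value of $M_\rho$ is*
$$
\Big(\frac{1-\rho}{M}+\frac{\rho}{M-s}\Big)^{-1}.
$$
*It is attained by the cyclic design $N(j)=\{j-1,\dots,j-s\}$ modulo $M$.*

**Remark 2.** Index codes are known to be dual to guessing games, in which each player guesses the colour of his own hat from the hats he sees (Riis, 2007; Alon et al., 2008; Mazumdar, 2015). We use that duality and its covering argument, together with the standard tensor power trick. The additional steps here turn any conditionally valid tests into a guessing strategy, and any guessing strategy into a family of randomized trials.

## 5. Variance after pooling

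A *clique* is a set of trials each of which has all the others as sources. Singletons and the empty set count as cliques. Let $\mathcal Q$ be the convex hull of their indicator vectors, and let $\omega$ be the largest clique size.

**Theorem 3.** *For every network, $\rho\in(0,1]$ and $w\in\mathbb R^M$,*
$$
\sup_{\mathcal T(\mathcal G,\rho)}{\rm var}(w^\top T)=(1-\rho)\|w\|^2+\rho\max_{x\in\mathcal Q}\Big(\sum_j|w_j|\sqrt{x_j}\Big)^2 .
$$
*The supremum over $\mathcal T_{\rm val}(\mathcal G,\rho)$ is the same.*

To compare with no adjustment, put $\Delta_j=(n_j/V_{j,\rm ben})^{1/2}(\hat\tau_j-\tau_j)$. For the benchmark estimators, $w^\top\Delta$ has limiting variance $\|w\|^2$.

**Corollary 3.** *Over all unit vectors $w$ and all limit laws of $\Delta$ under Assumptions 1–3,*
$$
\sup{\rm var}(w^\top\Delta)=\begin{cases}1,&\omega\le2,\\[2pt] \omega^2/\{4(\omega-1)\},&\omega\ge3.\end{cases}
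$$
*Hence the efficiency guarantee of the projection survives all fixed-weight pooling if and only if $\omega\le2$.*

**Remark 3.** Correct covariances do not ensure correct tails. If no two trials borrow from each other, the $T_j$ are pairwise independent in the limit, by Proposition 1. Yet $\kappa/M$ can be arbitrarily small, as a product construction shows (compare Gadouleau and Riis, 2011).

Let $\Gamma$ be the $k$th Kronecker power of the matrix with rows $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$. Let $N(j)$ be the off-diagonal support of its $j$th row. Then $M=3^k$ and no pair borrows mutually. Since $\Gamma$ has unit diagonal and rank $2^k$, the map $x\mapsto\Gamma x$ over a prime field is an index code, and $\kappa\le2^k$.

Table 1 evaluates the results for four networks. The rate $5/2$ is taken from Blasiak et al. (2013).

Table 1: Replications and worst-case variance in four networks

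| Network | $\kappa$ | $M_\rho$ | $\sup{\rm var}(M^{-1/2}\sum_jT_j)$ |
|---|---|---|---|
| No directed cycle | $M$ | $M$ | $1$ |
| Cyclic design, $s<M/2$ | $M-s$ | $\{(1-\rho)/M+\rho/(M-s)\}^{-1}$ | $1$ |
| Ring of five, neighbours borrow mutually | $5/2$ | $5/(1+\rho)$ | $1+\rho$ |
| All borrow from all | $1$ | $M/\{1+(M-1)\rho\}$ | $1+(M-1)\rho$ |

## 6. An application to two pivotal trials

When all trials borrow from all and the gains converge, the worst case is explicit at every level.

**Corollary 4.** *Suppose all trials borrow from all, Assumptions 1–3 hold, and every $R_j^2$ tends in probability to $\rho\in(0,1)$. For each $t\in\mathbb R^M$, the supremum of $\Pr(T_j>t_j\text{ for all }j)$ over the resulting limit laws equals its value for standard jointly normal variables with common correlation $\rho$.*

Two independent null trials are both significant at one-sided level $0.025$ with probability $0.000625$. Suppose that each halves its variance by borrowing from the other. The worst-case probability is then the bivariate normal value at correlation $1/2$, about $0.0046$. With unrestricted gains it approaches $0.025$, the error rate of a single trial.

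## 7. Discussion

Within our framework, the asymptotic validity of one trial does not depend on how its scores were learned, but the joint evidence does. Borrowing in a fixed order preserves independence. When there are cycles, Theorems 2 and 3 give the corrections that protect against all algorithms.

These are worst-case results. The extremal examples have nearly predictable outcomes and candidates of equal risk, and their candidate lists grow as $\alpha$ decreases. We do not claim that typical applications come close to them. Unrestricted fitting on a trial's own outcomes is not covered. Finally, no general formula for the capacity region is known, although any convex outer bound on it gives a valid inequality in Theorem 2(1).

## Supplementary Material: Proofs

### S1. Proof of Proposition 1

*Step 1: expansion.* Fix a trial and any deterministic sequence of scores satisfying Assumption 3. Take an orthonormal basis of $\mathcal S_{[k]}$. Its elements and the residuals $e(a)$ have bounded fourth moments. Given all strata and assignments, patients are independent and follow the laws of their strata.

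In each stratum-arm cell, the Gram matrix therefore tends to the identity and the least squares coefficients have error $O_p(n^{-1/2})$. Cell and stratum means of the basis functions differ by $O_p(n^{-1/2})$, and the fitted residuals sum to zero in each cell. So the stratum mean of $\hat m_a-m_a$ equals the cell mean of $e(a)$ up to $O_p(n^{-1})$. This gives
$$
\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_i\phi_i+o_p(1),\qquad \hat V=V+o_p(1),
$$
and likewise for the benchmark.

*Step 2: joint normality.* Both $\phi$ and $\phi_{\rm ben}$ have conditional mean $E\{Y(1)-Y(0)\mid B\}-\tau$ given $(B,A)$. Subtract this mean and apply Lyapunov's theorem conditionally on all strata and assignments. The subtracted terms are i.i.d. functions of the strata and obey the ordinary central limit theorem. As in Bugni et al. (2019), the two sums are asymptotically jointly normal, with the covariance they have under simple randomization.

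Let $\tilde m_a$ be $m_a$ centered within strata. Then
$$
\phi_{\rm ben}-\phi=(A-\pi_{[B]})\Big\{\frac{\tilde m_1}{\pi_{[B]}}+\frac{\tilde m_0}{1-\pi_{[B]}}\Big\}.
$$
This is orthogonal to $\phi$, because both residuals are orthogonal to $\mathcal S_{[k]}$. Hence $V\le V_{\rm ben}$, and the correlation is $c=(V/V_{\rm ben})^{1/2}$.

The sequence of scores was arbitrary. So, conditionally on the other trials, the standardized benchmark and $T_j$ approach the standard bivariate normal law with correlation $c$, uniformly in bounded-Lipschitz distance.

*Step 3: coupling.* A randomized quantile transform turns the standardized benchmark into an exactly standard normal $Z_j'$, changing it by $o_p(1)$. With fresh standard normals $\xi_j,\xi_j'$ and fixed $\delta\in(0,1)$, put
$$
Z_j=\sqrt{1-\delta^2}\,Z_j'+\delta\xi_j,\qquad T_j'=\sqrt{1-\delta^2}\,T_j+\delta\xi_j'.
$$
Gaussian smoothing upgrades the convergence in Step 2 to total variation, now with correlation $c'=(1-\delta^2)c$.

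Let $F$ be the conditional distribution function of $T_j'$ given $(Z_j,U_{N(j)})$, which is continuous. Put $H_j=\Phi^{-1}\{F(T_j')\}$, where $\Phi$ is the standard normal distribution function. This variable is local and exactly standard normal given $(Z_j,U_{-j})$.

Convergence in total variation makes $F$ uniformly close, in probability, to its normal counterpart. Thus $T_j'=c'Z_j+(1-c'^2)^{1/2}H_j+o_p(1)$. Let $\delta\to0$ sufficiently slowly, and note that $c-c_j=o_p(1)$. ∎

It now suffices to prove upper bounds for $T^*$. They pass to weak limits by Fatou's lemma, the portmanteau theorem and, for second moments, uniform integrability.

### S2. Proof of Proposition 2

The case $\rho=1$ follows by letting $\rho\uparrow1$, so assume $\rho<1$. Replace each $W_l/\|W_l\|$ by its nearest point in a finite net $\mathcal N$ of the unit sphere. As the mesh tends to zero, the vectors $u_j$ converge almost surely. We may therefore assume that $u_j=u_j(x)$ is a function of these nearest points $x\in\mathcal N^{N(j)}$.

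*The trials.* Each trial has $n$ patients, one stratum and 1:1 allocation. A patient has a uniform random sign $S$ and vectors $\eta_1,\dots,\eta_M$ uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, all independent. The covariates are $S$, the $\eta_l$, and vectors $\zeta_1,\dots,\zeta_M$. Here $\zeta_l=S\eta_l$ in trial $l$ and $\zeta_l=0$ in the other trials.

Set $Y(0)=Y(1)=Y$, $\Pr(Y=1\mid X)={\rm expit}(bS)$ and $\tilde Y=2Y-1$. The candidates of trial $j$ are indexed by $x\in\mathcal N^{N(j)}$. Their linear predictors in arm $a$ are
$$
\ell_{x,a}=\epsilon(2a-1)\sum_{l\in N(j)}x_l^\top\zeta_l+\epsilon^2\psi_x,\qquad \psi_x=\sqrt\theta\,S-\sqrt{1-\theta}\,u_j(x)^\top\eta_j,
$$
where $\theta\in[0,1]$ is chosen below. We first let $n\to\infty$, and then $\epsilon\to0$ and $b\to\infty$. Summing over the patients of trial $l$, define
$$
Z_{l,n}=n^{-1/2}\sum_i(2A_i-1)S_i,\qquad W_{l,n}=n^{-1/2}\sum_i(2A_i-1)\eta_{l,i}.
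$$
These converge jointly in law to the variables $Z_l,W_l$.

*Selection.* A patient contributes $\tilde Y\ell/2-\log\{2\cosh(\ell/2)\}$ to the log-likelihood. In a source $l$ and a given arm, rotation invariance shows that the law of $(\tilde Y,\ell_{x,a})$ does not depend on $x$. Differences between candidates therefore have mean zero given the assignments.

For candidates $x$ and $x'$, the difference for one patient is
$$
\tfrac\epsilon2(2A-1)\tilde YS\,(x_l-x_l')^\top\eta_l+O(\epsilon^2).
$$
Multiplied by $2/(\epsilon\sqrt n)$, the total difference is $\sum_{l\in N(j)}(x_l-x_l')^\top W_{l,n}$ plus a centered error of variance $O\{\epsilon^2+\Pr(\tilde Y\ne S)\}$. The list is finite, and the Gaussian limit has no ties almost surely. With probability tending to one in the iterated limit, each selected $x_l$ is the net point nearest to $W_{l,n}/\|W_{l,n}\|$.

*Projection.* In trial $j$ itself, both scores equal ${\rm expit}(\epsilon^2\psi_x)$. After an affine rescaling, this tends uniformly to $\psi_x$. The gain is the squared correlation of the score with $Y$. It does not depend on $x$, is continuous in $\theta$, and tends uniformly to $\theta$. We can thus choose $\theta\to\rho$ so that the gain is exactly $\rho$.

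The standardized residual then tends in mean square to
$$
\frac{S-\sqrt\rho\,\{\sqrt\rho\,S-\sqrt{1-\rho}\,u_j(x)^\top\eta_j\}}{\sqrt{1-\rho}}=\sqrt{1-\rho}\,S+\sqrt\rho\,u_j(x)^\top\eta_j .
$$
By Step 1 of S1, the difference $T_j-\sqrt{1-\rho}\,Z_{j,n}-\sqrt\rho\,u_j(x)^\top W_{j,n}$ vanishes in probability in the iterated limit, simultaneously for all candidates. Each fixed instance satisfies Assumptions 1–3, which completes the proof. ∎

### S3. Proof of Theorem 1

A *strategy* is a family of maps $f_j$ from the values of $x_{N(j)}$ to $\mathbb Z_{q_j}$. It *wins* at $x$ if $x_j=f_j(x_{N(j)})$ for all $j$. Draw $x$ uniformly. We need the two halves of the duality cited in Remark 2.

(a) *Some strategy wins with probability at least $1/\chi(q)$.* Take an optimal index code, and let every receiver decode as if its most frequent value had been sent.

(b) *If a strategy wins with probability $\delta>0$, then $\chi(q)\le1+\delta^{-1}\sum_j\log q_j$.* Indeed, $m$ independent uniform translates of the winning set leave at most $e^{-m\delta}\prod_jq_j$ points uncovered on average. A cover therefore exists once $m>\delta^{-1}\sum_j\log q_j$. The sender names a translate $v$ covering $x$, and receiver $j$ computes $v_j+f_j\{(x-v)_{N(j)}\}$.

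*Part (1).* Assume $P=\Pr(\bigcap_jE_j)>0$. Put $q_j=\lceil e^{r_j}\rceil$, and draw independent copies $U_j^i$, $i\in\mathbb Z_{q_j}$, of each $U_j$. For each value of $x_{N(j)}$, list the indices $i$ for which $E_j$ holds at $U_j^i$ and $(U_l^{x_l})_{l\in N(j)}$. Choose $f_j(x_{N(j)})$ uniformly from that list, independently across lists, and arbitrarily if the list is empty.

Fix $x$ and condition on $(U_1^{x_1},\dots,U_M^{x_M})$. With probability $P$, all the events hold at this point. In that case the $j$th list contains $x_j$ and has expected size at most $1+(q_j-1)e^{-r_j}\le2$. The $M$ list sizes are conditionally independent, since the $j$th depends only on the remaining copies of $U_j$.

By Jensen's inequality, the strategy wins at $x$ with probability at least $2^{-M}P$. Averaging over $x$ gives a deterministic strategy that wins with at least this probability. By (b),
$$
\chi(q)\le1+2^MP^{-1}\sum_j\log q_j .
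$$
Now take $t$ independent copies of the original system, and intersect the $t$ copies of each $E_j$. This replaces $r$ by $tr$ and $P$ by $P^t$. Taking logarithms, dividing by $t$ and letting $t\to\infty$ gives $\kappa(r)\le-\log P$.

*Part (2).* The condition on $y$ says that $y^\top r\le\kappa(r)$ for all $r\ge0$. In particular, $y_j\le1$. Suppose that the condition holds. By monotone convergence, we may assume $F_j\le e^m$ for an integer $m\ge1$.

Let $k_j=\lfloor\log\max(F_j,1)\rfloor$. Markov's inequality and part (1) show that this vector takes any given value $k$ with probability at most $e^{-\kappa(k)}$. Hence
$$
E\prod_jF_j^{y_j}\le\sum_{k\in\{0,\dots,m\}^M}e^{y^\top k+M-\kappa(k)}\le e^M(m+1)^M .
$$
For products of $t$ independent copies, this reads $(E\prod_jF_j^{y_j})^t\le e^M(tm+1)^M$. Taking $t$th roots and letting $t\to\infty$ proves sufficiency.

For necessity, let $U_j$ be uniform on $\mathbb Z_{q_j}$, and put $F_j=q_j\mathbf 1\{U_j=f_j(U_{N(j)})\}$ with the strategy from (a). The inequality gives $\prod_jq_j^{y_j}\le\chi(q)$. Take $q_j=\lceil e^{tr_j}\rceil$ and let $t\to\infty$. ∎

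### S4. Proof of Theorem 2

*Part (1).* We prove the bound for $T^*$. By continuity, assume that all $\lambda_j\ne0$. Let $x^*$ attain $\Lambda=\max_{x\in\mathcal C}(\sum_j|\lambda_j|\sqrt{x_j})^2$. All its coordinates are positive, because $\mathcal C$ is convex and contains the coordinate vectors, and the square root has infinite slope at zero.

Put $y_j=|\lambda_j|/(x_j^*\Lambda)^{1/2}$. The first-order condition gives $y^\top x\le1$ on $\mathcal C$, so $y_j\le1$. Also $\sum_j\lambda_j^2/y_j=\Lambda$.

Let $c_0=\sqrt{1-\rho}\le c_j$. Tilt the law of each $U_j$ by $\exp(\lambda_jc_0Z_j-\lambda_j^2c_0^2/2)$, and write $\tilde E$ for the new expectation. The $U_j$ remain independent. Given $U_{-j}$, the local variable $G_j=T_j^*-c_0Z_j$ is now normal with mean $\lambda_jc_0(c_j-c_0)$ and variance $\rho-2c_0(c_j-c_0)$. Therefore
$$
\log\tilde E\big(e^{\lambda_jG_j/y_j}\mid U_{-j}\big)=\frac{\rho\lambda_j^2}{2y_j^2}-\lambda_j^2c_0(c_j-c_0)\frac{1-y_j}{y_j^2}\le\frac{\rho\lambda_j^2}{2y_j^2}.
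$$
Apply Theorem 1(2) under the tilted law to $F_j=\exp\{\lambda_jG_j/y_j-\rho\lambda_j^2/(2y_j^2)\}$. This gives
$$
Ee^{\lambda^\top T^*}=e^{c_0^2\|\lambda\|^2/2}\,\tilde Ee^{\lambda^\top G}\le\exp\big[\{(1-\rho)\|\lambda\|^2+\rho\Lambda\}/2\big].
$$

*Part (2), upper bound.* The map $h\mapsto\kappa(h_1^2,\dots,h_M^2)$ is convex, even, homogeneous of degree two and positive away from zero. So $\sqrt I$ is a norm. By the Cauchy–Schwarz inequality, its dual norm is $\sigma$.

Let $a=\inf_\Omega I$. There is nothing to prove if $a=0$, so take $0<a'<a$. By duality and compactness, finitely many half-spaces $\{t:\lambda^\top t>\sqrt{a'}\,\sigma(\lambda)\}$ cover $\{I=a\}$. By homogeneity they cover $\Omega$. Part (1) and Markov's inequality bound the probability that $T/z$ lies in any one of them by $e^{-z^2a'/2}$. Let $z\to\infty$ and then $a'\uparrow a$.

*Part (2), lower bound.* Let $t$ be interior to $\Omega$, and let $(g,h)$ attain $I(t)$. Put $v_j=z|h_j|$ and $q_j=\lceil e^{v_j^2/2}\rceil$, and take the strategy from S3(a).

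In Proposition 2, take $d\ge\max_jq_j$. Let $x_j$ be the position of the largest of the first $q_j$ coordinates of $W_j$, and let $\bar W_j$ be its value. The position is uniform and independent of the value. Let $u_j$ be the coordinate vector at position $f_j(x_{N(j)})$, multiplied by $-1$ if $h_j<0$. Whenever the strategy wins, $u_j^\top W_j$ equals $\bar W_j$ if $h_j\ge0$ and $-\bar W_j$ otherwise.

Since $1-\Phi(v_j)\le e^{-v_j^2/2}/2$, we have $\Phi(v_j)^{q_j-1}\ge1/2$. Hence, for an absolute constant $c>0$,
$$
\Pr(v_j<\bar W_j<v_j+1)\ge q_j\{\Phi(v_j+1)-\Phi(v_j)\}\Phi(v_j)^{q_j-1}\ge\frac{c}{1+v_j}.
$$
Also $\Pr(|Z_j-zg_j|<1)=\exp\{-z^2g_j^2/2+o(z^2)\}$. These events and the winning event are independent. On their intersection, every coordinate of the vector in Proposition 2 is within $2$ of $zt_j$. The intersection has probability at least
$$
\chi(q)^{-1}\exp\{-z^2\|g\|^2/2+o(z^2)\}=\exp\{-z^2I(t)/2+o(z^2)\}.
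$$
For large $z$, this box around $zt$ lies in the interior of $z\Omega$. Proposition 2 and the portmanteau theorem transfer the bound to the supremum over $\mathcal T_{\rm val}$. Finally, $I$ is continuous, so it has the same infimum over $\Omega$ and over its interior. ∎

### S5. Proofs of Corollaries 1 and 2

*Corollary 1.* The function $I$ is convex and invariant under coordinate sign changes, so its infimum over $(1,\infty)^M$ is $I(1_M)$. Part (1) follows from Theorem 2 and $\log\alpha\sim-z_\alpha^2/2$. Part (2) follows from the definition of $I$ and from Theorem 1(1), applied to the events $\{T_j^*>z_\alpha\}$.

Restricting $g$ and $h$ to multiples of $1_M$ gives the bound in (3). If $\mathcal G$ is vertex-transitive, averaging a minimizer over its automorphisms shows, by convexity, that this restriction loses nothing.

For (4), suppose first that there is no cycle. Order the trials so that sources precede targets. Each $T_j^*$ is then standard normal given the earlier ones, which proves independence. If there is a cycle of length $m$, send $m-1$ successive differences along it, and send all other messages unchanged. This is an index code, so $\kappa\le M-1$. By (3), $M_\rho<M$, and (1) rules out independence. ∎

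*Corollary 2.* Over a large prime field, send $M-s$ linear combinations of the messages given by a Vandermonde matrix. Each receiver has at most $M-s$ unknown messages and can solve for them. So $\kappa\le M-s$.

In the cyclic design, fix the last $s$ messages. The first $M-s$ can then be decoded one after another from any index code, so $\kappa\ge M-s$. Both coding arguments are classical (Birk and Kol, 1998; Bar-Yossef et al., 2011). The cyclic design is vertex-transitive, and Corollary 1(3) finishes the proof. ∎

### S6. Proofs of Theorem 3 and Corollaries 3 and 4

*An upper bound.* Suppose that the $G_j$ are local and square-integrable, with $E(G_j\mid U_{-j})=0$. We claim that
$$
{\rm var}\Big(\sum_jG_j\Big)\le\max_{x\in\mathcal Q}\Big(\sum_j\|G_j\|_2\sqrt{x_j}\Big)^2. \tag{S.1}
$$
Use the orthogonal decomposition of Efron and Stein (1981), whose components are indexed by sets $J$ of trials. The $J$-component of $G_j$ vanishes unless $j$ belongs to
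$$
Q(J)=\{l\in J:J\subset\{l\}\cup N(l)\},
$$
and $Q(J)$ is a clique.

Let $F=\sum_jG_j$, assumed nonzero, have components $F_J$. Put $x_j=\sum_{J:\,j\in Q(J)}\|F_J\|_2^2/\|F\|_2^2$. Then $x\in\mathcal Q$, and
$$
\|F\|_2^2=\sum_jE(G_jF)\le\sum_j\|G_j\|_2\sqrt{x_j}\,\|F\|_2,
$$
which proves (S.1).

*A construction.* Let $\Xi_Q$ be independent standard normals indexed by the nonempty cliques, and independent of the $Z_j$. Let $a_{jQ}=0$ for $j\notin Q$, with $\sum_Qa_{jQ}^2=1$. We claim that the law of
$$
\sqrt{1-\rho}\,Z_j+\sqrt\rho\sum_Qa_{jQ}\Xi_Q,\qquad j=1,\dots,M, \tag{S.2}
$$
lies in the closure of $\mathcal T_{\rm val}(\mathcal G,\rho)$.

Index the $d$ coordinates of $W_l$ by pairs $(Q,i)$ with $i\le m$, and put $\tilde W_l=\sqrt d\,W_l/\|W_l\|$. Let $u_j$ be the normalization of the vector with entries
$$
a_{jQ}\,m^{-1/2}\prod_{l\in Q\setminus\{j\}}\tilde W_{l,Q,i}.
$$
As $m\to\infty$, both the norm of this vector and $\|W_l\|/\sqrt d$ tend to one in probability. Hence
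$$
u_j^\top W_j=\sum_Qa_{jQ}\,m^{-1/2}\sum_{i\le m}\prod_{l\in Q}W_{l,Q,i}+o_p(1).
$$
The central limit theorem and Proposition 2 prove the claim.

*Theorem 3.* The variable $T_j^*-\sqrt{1-\rho}\,Z_j$ has variance at most $\rho$. Add independent centered noise, included in $U_j$, to obtain $G_j$ with variance exactly $\rho$. For $j\ne l$, conditional centering gives $E(G_jG_l)=E(T_j^*T_l^*)$. So ${\rm cov}(T^*)=(1-\rho){\rm Id}+{\rm cov}(G)$, and (S.1) applied to $w_jG_j$ gives the upper bound.

Conversely, let $x=\sum_Qp_Q1_Q$ be a point of $\mathcal Q$ with positive coordinates, where $1_Q$ is the indicator vector of $Q$ and $\sum_Qp_Q\le1$. Such points are dense in $\mathcal Q$. In (S.2), take $a_{jQ}=\pm(p_Q/x_j)^{1/2}$ for $j\in Q$, with the sign of $w_j$.

The variable $\sum_Q\sqrt{p_Q}\,\Xi_Q$ has variance at most one. Its covariance with $\sum_jw_j\sum_Qa_{jQ}\Xi_Q$ is $\sum_j|w_j|\sqrt{x_j}$. The Cauchy–Schwarz inequality gives the lower bound. Variances converge along the approximating laws because all marginals are standard normal. ∎

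*Corollary 3.* Proposition 1 with $\rho=1$ gives $\Delta_j=c_jT_j^*+o_p(1)$. Put $\gamma_j=Ec_j^2$ and $G_j=c_jT_j^*-\gamma_jZ_j$. Then $G_j$ is orthogonal to every $Z_l$ and has variance $\gamma_j(1-\gamma_j)$. Since $\sum_jx_j\le\omega$ on $\mathcal Q$, (S.1) yields
$$
{\rm var}\Big(\sum_jw_jc_jT_j^*\Big)\le\sum_jw_j^2\{\gamma_j^2+\omega\gamma_j(1-\gamma_j)\}.
$$
If $\omega\le2$, the expression in braces is at most one, and constant scores attain this value.

If $\omega\ge3$, its maximum is $\omega^2/\{4(\omega-1)\}$, reached at $\gamma=\omega/\{2(\omega-1)\}$. To approach it, use (S.2) with gain exactly $1-\gamma$, let a largest clique share a single $\Xi_Q$, and spread $w$ equally over that clique. ∎

*Corollary 4.* We may replace $c_j$ by $\sqrt{1-\rho}$ in Proposition 1. Given $Z=(Z_1,\dots,Z_M)$, each $H_j$ is standard normal. So the conditional probability that all $T_j^*>t_j$ is at most
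$$
\min_j\Big[1-\Phi\Big\{\frac{t_j-\sqrt{1-\rho}\,Z_j}{\sqrt\rho}\Big\}\Big].
$$
This is exactly its value when all $H_j$ equal one standard normal variable independent of $Z$. That law is the case of (S.2) with the single clique $\{1,\dots,M\}$, and it is approached by trials with gain exactly $\rho$. ∎

## References

Alon, N., A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein (2008). Broadcasting with side information. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, pp. 823–832.

Arbabjolfaei, F. and Y.-H. Kim (2018). Fundamentals of index coding. *Foundations and Trends in Communications and Information Theory 14*, 163–346.

Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika*.

Bar-Yossef, Z., Y. Birk, T. S. Jayram, and T. Kol (2011). Index coding with side information. *IEEE Transactions on Information Theory 57*, 1479–1494.

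Bayle, P., A. Bayle, L. Janson, and L. Mackey (2020). Cross-validation confidence intervals for test error. *arXiv:2007.12671*.

Birk, Y. and T. Kol (1998). Informed-source coding-on-demand (ISCOD) over broadcast channels. In *Proceedings of IEEE INFOCOM*, pp. 1257–1264.

Blasiak, A., R. Kleinberg, and E. Lubetzky (2013). Broadcasting with side information: Bounding and approximating the broadcast rate. *IEEE Transactions on Information Theory 59*, 5811–5823.

Blum, A., A. Kalai, and J. Langford (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings of the 12th Conference on Computational Learning Theory*, pp. 203–208.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics 10*, 1747–1785.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *The Annals of Statistics 9*, 586–596.

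Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. *arXiv:2610.02944*.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability 20*, 1893–1901.

Gadouleau, M. and S. Riis (2011). Graph-theoretical constructions for graph entropy and network coding based communications. *IEEE Transactions on Information Theory 57*, 6703–6717.

Gu, Y., H. Liu, and W. Ma (in press). Transfer learning for covariate-adaptive randomized trials with high-dimensional generalized linear models. *Statistica Sinica*, doi:10.5705/ss.202025.0480.

Held, L. (2024). Beyond the two-trials rule. *Statistics in Medicine 43*, 5023–5042.

How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. Preprint, *arXiv:2612.42377*.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms 24*, 234–248.

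Mazumdar, A. (2015). Storage capacity of repairable networks. *IEEE Transactions on Information Theory 61*, 5810–5821.

Riis, S. (2007). Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics 14*, R44.

Schuler, A., D. Walsh, D. Hall, J. Walsh, and C. Fisher (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. *The International Journal of Biostatistics 18*, 329–356.

Vovk, V. and R. Wang (2021). E-values: Calibration, combination and applications. *The Annals of Statistics 49*, 1736–1754.
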